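# Blind separation of bounded sources by a convex endpoint program, with any number of adversarial samples inside the bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation; Endpoint estimation; Dependent sources; Semi-random model; Sum of squares; Semidefinite programming

## Abstract

Separation criteria based on endpoints depend only on the convex hull of the data. In principle, they should therefore work when the sources are independent on only a tiny, unknown part of the sample. This paper shows that this can be achieved in polynomial time, for square invertible mixtures of sources that are bounded on at least one side. The data must contain polynomially many nominal samples, in which the sources have finite variance, approach their endpoints with inverse polynomial probability, and have a mean absolute deviation of at least a fixed fraction $\rho$ of their least absolute endpoint. Any number of other samples may be chosen by an adversary, provided they respect that endpoint. One convex program and one eigenvalue decomposition then recover all sources, without whitening or deflation. The nominal sources need only be $K$-wise independent with $K=O(\rho^{-2})$, and this order is optimal up to a constant factor. The nominal mean must be known, unless all samples respect both endpoints of double-bounded sources or the dependence preserves the marginal laws. For non-negative sources that vanish at least half of the time, a relaxation of degree five and 4-wise independence suffice.

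## 1. Introduction

Blind source separation (BSS) aims at recovering $n$ signals from $n$ unknown linear mixtures. General-purpose methods such as FastICA [13] rely on averages over the sample, and so do the classical algorithms with polynomial guarantees [4,10]. They need the source model to hold for nearly all observations. Their robust variants tolerate a small fraction of arbitrary outliers [14,15].

Methods for bounded sources promise much more. The range can separate some dependent sources [24], an idea that is developed in bounded component analysis [6,8]. Lee, Vrins and Verleysen [17] extended the range to sources bounded on a single side, by means of the least absolute endpoint (LAE), and won the MLSP 2006 competition with it. These criteria are monotone. An additional observation that respects the source endpoints cannot push the criterion of a source beyond its true value, and it can only increase that of a mixture. Hence a small independent part of the sample should be enough, whatever the rest looks like.

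The difficulty is computational. The absence of spurious minima that is studied in [17] concerns the exact support. A sample of polynomial size cannot approach all $2^n$ corners of a box, and its convex hull has many facets that correspond to no source. Moreover, the whitening step is itself an average, which dependent observations can distort at will.

Polynomial-time geometric methods are known when the data contain pure samples [1], or suitably filled faces [11]. Minimum-volume criteria identify the sources under weaker scattering conditions, and they do so robustly [5], but they are not convex. Lin et al. [18] recover the sources from the largest ellipsoid inscribed in the convex hull. This is the closest earlier approach, but it starts by enumerating the facets, which is not a polynomial-time operation in general. The closest earlier guarantee is that of Awasthi and Vijayaraghavan [3]. They learn incoherent dictionaries when an adversary chooses most of the sparsity patterns, provided the non-zero values remain random and at most about $\sqrt n$ sources are active at once.

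This paper treats dense sources and an adversary who chooses the values as well. We maximize a determinant over a semidefinite relaxation of the set of outputs whose lower endpoint is at least $-1$. The main result is that a relaxation whose degree does not depend on $n$ is *exact*, under the source conditions of Section 2. To our knowledge, this gives the first polynomial-time separation of dense bounded sources when the fraction of independent samples tends to zero. The result appears to be new even for uniform sources.

Several tools are borrowed. Sum-of-squares relaxations come from [16,22], and semidefinite approximations of extremal ellipsoids are studied in [20]. The robustness of semidefinite programs against monotone adversaries is known from graph problems [9]. Components are extracted from pseudo-moments by a random contraction, as in [19]. Sets that support a $K$-wise independent law are studied in [2]. The new ingredient is the certificate of Section 3.

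Section 2 describes the model. Section 3 defines the convex program and proves its exactness. Section 4 gives the algorithm and its finite-sample guarantee. Section 5 presents applications and shows why some assumptions are needed, and Section 6 concludes.

## 2. The framework

The observations are $\mathbf x(t)=\mathbf A\mathbf s(t)$ for $1\le t\le N$, where $\mathbf A$ is an unknown invertible $n\times n$ matrix and $n\ge2$. An output is $\mathbf b^T\mathbf x=\mathbf v^T\mathbf s$, with $\mathbf v\doteq\mathbf A^T\mathbf b$. The $i$th row $\mathbf b_i^T$ of $\mathbf A^{-1}$ corresponds to the basis vector $\mathbf v=\mathbf e_i$.

### 2.1. Sources

The LAE of a centered variable with support $\Omega$ is $\min\{|\inf\Omega|,|\sup\Omega|\}$ [17]. Scales and signs can be absorbed in $\mathbf A$, so we place this endpoint at $-1$ for every source. The support then reaches at least $+1$ on the other side. The algorithm knows neither the scales nor the signs.

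**Definition 1** (*Regular sources*). Let $0<\rho\le1$, $p>0$ and $0\le\delta\le1/2$. A zero-mean random vector $\mathbf s$ with all $s_i\ge-1$ is *$(K,\rho,p,\delta)$-regular* if there is a random vector $\boldsymbol\xi$ on the same probability space such that:

- $\mathcal R_1$ (*independence*): for every index set $J$ with $|J|\le K$, the variables $\xi_j$, $j\in J$, are independent, and $\mathrm E\{s_i\mid\xi_j,\ j\in J\}=\xi_i$ for $i\in J$.
- $\mathcal R_2$ (*spread*): $\min_\mu\mathrm E|\xi_i-\mu|\ge\rho$ for all $i$.
- $\mathcal R_3$ (*endpoint mass*): $\Pr\{\xi_i\le-1+\delta\}\ge p$ and $\Pr\{\xi_i\ge1-\delta\}\ge p$ for all $i$.

The main case is $\boldsymbol\xi=\mathbf s$, where $\mathcal R_1$ is ordinary $K$-wise independence. All independent, non-constant, integrable sources with finite LAE are then regular for some $\rho>0$, for every $\delta>0$ and some $p=p(\delta)>0$. Other choices of $\boldsymbol\xi$ allow dependent amplitudes (Section 5.1).

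### 2.2. Samples

The sample model consists of two hypotheses.

- $\mathcal H_1$: $s_i(t)\ge-1-\delta$ for all $i$ and $t$.
- $\mathcal H_2$: at $N_0$ unknown times, $\|\mathbf s(t)-\mathbf s^\circ(t)\|_\infty\le\delta$, where the $\mathbf s^\circ(t)$ are independent copies of a $(K,\rho,p,\delta)$-regular vector with $\mathrm E\{s_i^2\}\le V$, for some $V\ge1$.

These $N_0$ samples are called *nominal*. An adversary who has seen them chooses the perturbations, the other $N-N_0$ samples, and the order. There is no lower bound on $N_0/N$. Notice that the origin is the nominal mean; Section 5 discusses this point.

### 2.3. Certificates

The outputs whose lower endpoint is at least $-1$ form the polyhedron

$$\mathcal B\doteq\{\mathbf b:\ 1+\mathbf b^T\mathbf x(t)\ge0\ \text{ for all }t\}.$$

For a polynomial $f$ in $\mathbf b$, we write $f\succeq0$ *in degree $d$* if $f$ is a finite sum of terms

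$$g(\mathbf b)^2\prod_{l=1}^{j}\big(1+\mathbf b^T\mathbf x(t_l)\big),\qquad j\ge0,\quad 2\deg g+j\le d. \tag{1}$$

We write $f\preceq f'$ if $f'-f\succeq0$. Such certificates can be added. They can also be multiplied, in which case their degrees add. We use three standard facts.

- $\mathcal F_1$: an affine function that is non-negative on $\mathcal B$ is $\succeq0$ in degree one (Farkas' lemma).
- $\mathcal F_2$: a univariate polynomial $\varphi$ that is non-negative on $\mathbb R$ is a sum of squares. If it is non-negative on $[\alpha,\beta]$, it is a sum of squares multiplied by $1$, $y-\alpha$, $\beta-y$ or $(y-\alpha)(\beta-y)$, with no term of degree above $\deg\varphi$ [23, Section 1.21]. Hence $\alpha\preceq y\preceq\beta$ implies $\varphi(y)\succeq0$.
- $\mathcal F_3$: if $1\pm u_i\succeq0$ in degree one for all $i$, every monomial $M$ in $\mathbf u$ satisfies $\pm M\preceq1$ in degree $\deg M$. This follows by induction from $2(1\pm yz)=(1+y)(1\pm z)+(1-y)(1\mp z)$.

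## 3. A convex program based on endpoints

A linear functional $\mathcal L$ on the polynomials of degree at most $d$ is *feasible* if $\mathcal L(1)=1$ and $\mathcal L$ is non-negative on all terms (1). These are semidefinite constraints of total size $(nN)^{O(d)}$. The expectation under any finitely supported law on $\mathcal B$ is feasible. The proposed program is

$$\text{maximize}\quad\log\det\mathcal L(\mathbf b\mathbf b^T)\quad\text{over all feasible }\mathcal L. \tag{2}$$

Its parameters depend only on $\rho$. Let

$$\eta\doteq\frac1{400},\qquad L\doteq\frac2{\eta\rho^2},\qquad\lambda\doteq\frac{\rho^2}{200},\qquad m\doteq\lceil2/\lambda\rceil.$$

With a sufficiently large absolute constant $C_0$, set

$$\begin{aligned}&k=\lceil3L\rceil,&&K=2k+4,&&d=\lceil C_0\rho^{-4}\rceil&&\text{if }\rho<1,\\&k=1,&&K=4,&&d=5&&\text{if }\rho=1.\end{aligned} \tag{3}$$

**Theorem 1** (*Exactness*). *Let $K$ and $d$ be given by (3). Assume that $s_i(t)\ge-1$ for all $i,t$, and that some $(K,\rho,p,0)$-regular vector, with any $p>0$, takes its values in $\{\mathbf s(1),\dots,\mathbf s(N)\}$. Then the uniform law on $\mathbf b_1,\dots,\mathbf b_n$ solves (2), and every solution satisfies*

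$$\mathcal L(\mathbf b\mathbf b^T)=\frac1n\sum_i\mathbf b_i\mathbf b_i^T,\qquad\mathcal L(\mathbf b^{\otimes4})=\frac1n\sum_i\mathbf b_i^{\otimes4}.$$

The hypothesis is deterministic, and it remains true when any points that respect the endpoints are added.

For a vector $\mathbf u$, which will be $\mathbf v$ or a multiple of it, we write

$$a_i\doteq u_i^2,\qquad P\doteq\sum_ia_i,\qquad U\doteq1-P,\qquad r_i\doteq P-a_i,\qquad D\doteq\sum_ia_i(1-a_i).$$

Let $Q_j(\mathbf u)$ be the sum of $a_{i_1}\cdots a_{i_j}$ over all ordered $j$-tuples of distinct indices. The quantity $Q\doteq Q_2$ vanishes only if at most one source is present in the output. Expanding $P^2$ gives

$$Q=D-UP=D-U+U^2. \tag{4}$$

Our goal is to certify that $Q$ is at most a multiple of $U$. This says that $\mathcal B$, in source coordinates, lies in the unit ball and touches the sphere only at sources.

### 3.1. Inequalities supplied by the sources

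Let $\mathbf s$ be regular, and put $\tilde{\mathbf s}\doteq\mathbf s/(1-\delta)$ and $\tilde{\boldsymbol\xi}\doteq\boldsymbol\xi/(1-\delta)$. We attach two kinds of random variables to each source.

First, for a sign $\chi=\pm1$, let $\Omega\doteq\{\chi\tilde\xi_i\le-1\}$ and $\mu\doteq-\chi\mathrm E\{\tilde\xi_i\mid\Omega\}\ge1$. The weight $w_{i\chi}\doteq1-1/\mu+\mathbf 1_\Omega/(\mu\Pr\Omega)$ satisfies

$$0\le w_{i\chi}\le1/p,\qquad\mathrm E\{w_{i\chi}\}=1,\qquad\mathrm E\{w_{i\chi}\tilde\xi_i\}=-\chi.$$

Second, take the sign of $\tilde\xi_i$ minus its median, and break ties at random so that this sign is unbiased. Its product with $\tilde\xi_i$ has mean at least $\rho$, by $\mathcal R_2$. Flipping it with a suitable probability gives an unbiased sign $\zeta_i$ such that

$$\mathrm E\{\tilde\xi_i\mid\zeta_i\}=\rho\zeta_i.$$

The auxiliary randomness is independent across sources and independent of $(\mathbf s,\boldsymbol\xi)$.

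Define $Y\doteq\rho\sum_l\zeta_lu_l$ and $Y_i\doteq\rho\sum_{l\ne i}\zeta_lu_l$, as well as the sum of squares

$$g_j(y)\doteq(1-y)^2(1+y^2+\dots+y^{2j-2}).$$

For a given index $i$ and sign $\chi$, put

$$c\doteq1-\chi u_i,\qquad\omega\doteq(1-c/2)^m,\qquad q\doteq\frac12\sum_{l=0}^{m-1}(1-c/2)^l, \tag{5}$$

so that $cq=1-\omega$. For a random polynomial $\sigma$ in $\mathbf u$, called a *multiplier*, let $f_\sigma\doteq\mathrm E\{(1+\mathbf u^T\tilde{\mathbf s})\sigma\}$.

**Lemma 1** (*Multipliers*). *The following identities hold, with $1\le j\le k+1$. Types (a)–(d) are used if $\rho<1$, and types (a), (e), (f) if $\rho=1$.*

| Type | $\sigma$ | $f_\sigma$ |
|---|---|---|
| (a) | $\prod_{i\in I}w_{i\chi_i}$, with $\#I\le k+1$ | $1-\sum_{i\in I}\chi_iu_i$ |
| (b) | $g_j(Y)$ | $1-\mathrm E\{Y^{2j}\}$ |
| (c) | $w_{i\chi}\,q\,g_j(qY_i)$ | $1-\mathrm E\{(qY_i)^{2j}\}-\omega\mathrm E\{g_j(qY_i)\}$ |
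| (d) | $w_{i\chi}[(\lambda-Y_i)^2+(c-Y_i)^2]$ | $\lambda^2c+c^3-2\lambda\rho^2r_i$ |
| (e) | $(1-Y)^2$ | $U$ |
| (f) | $(1-\zeta_iu_i)^2(1-Y)^2$ | $(1+3a_i)U-4a_ir_i$ |

**Proof.** Expand $\sigma$, using $\zeta_l^2=1$. Each term involves at most $K-1$ of the pairs $(\xi_l,\zeta_l)$. By $\mathcal R_1$, we may therefore replace $\tilde{\mathbf s}$ with $\tilde{\boldsymbol\xi}$ and compute as if all pairs were independent. This gives (a).

In (b), (e) and (f), conditioning on the signs replaces $1+\mathbf u^T\tilde{\boldsymbol\xi}$ with $1+Y$. In (c) and (d), it replaces $w_{i\chi}(1+\mathbf u^T\tilde{\boldsymbol\xi})$ with $c+Y_i$, if we condition on the signs other than $\zeta_i$. The odd moments of $Y$ and $Y_i$ vanish.

Identities (b), (c) and (e) now follow from $(1+y)g_j(y)=(1-y)(1-y^{2j})$ and $q(c+Y_i)=1+qY_i-\omega$. Identity (d) follows from $\mathrm E\{Y_i^2\}=\rho^2r_i$. For (f), we have

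$$\mathrm E\{(1+a_i-2\zeta_iu_i)(1-Y-Y^2+Y^3)\}=(1+a_i)U+2a_i(1-a_i-3r_i),$$

and $1-a_i-3r_i=U-2r_i$. □

The expansion of $\mathrm E\{Y^{2j}\}$ contains only squares of monomials, with non-negative coefficients. Keeping those with $j$ distinct indices gives

$$\mathrm E\{Y^{2j}\}\succeq\frac{(2j)!}{2^jj!}\rho^{2j}Q_j(\mathbf u)\succeq j!\,\rho^{2j}Q_j(\mathbf u). \tag{6}$$

### 3.2. A global bound

Type (a) controls a few large entries of $\mathbf u$, and type (b) controls many small ones. The next lemma combines both without sorting the entries. It is stated for polynomial entries because it will be used twice.

**Lemma 2** (*Approximate bound*). *Let $\rho<1$, and let the entries of $\mathbf u$ be polynomials of degree at most $e$. Assume that*

$$\sum_{i\in I}\chi_iu_i\preceq1\quad(|I|\le k,\text{ all signs}),\qquad j!\,\rho^{2j}Q_j(\mathbf u)\preceq\frac43\quad(1\le j\le k+1), \tag{7}$$

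*in degrees $e$ and $O(ke)$, respectively. Then $D\succeq0$ and $P+D/2\preceq1+2\eta$ in degree $O(ke)$.*

**Proof.** We have $1\pm u_i\succeq0$, hence $1-a_i\succeq0$ and $D\succeq0$. Let $h(y)\doteq y(3-y^2)/2$ and $t_i\doteq u_ih(u_i)$. Then $0\preceq t_i\preceq\frac32a_i$, and $T\doteq\sum_it_i=P+D/2$.

Observe that $1\pm h(u_i)=(1\pm u_i)^2(2\mp u_i)/2\succeq0$. Multiply the first inequality of (7) by $\prod_{i\in I}(1+\chi_ih(u_i))/2$ and sum over the signs. This gives

$$\sum_{i\in I}t_i\preceq1\qquad(|I|\le k). \tag{8}$$

Let $F_j$ be the sum of $t_{i_1}\cdots t_{i_j}$ over ordered tuples of distinct indices, with $F_0=1$. Since $F_j\preceq(3/2)^jQ_j$, the second inequality of (7) yields

$$0\preceq\eta^{-j}F_j\preceq L^j/j!\qquad(0\le j\le k+1).$$

For $j=k+1\ge3L$, the right-hand side is at most one.

In the product $TF_j$, the index that comes from $T$ is either new or already in the tuple. Hence (8) gives $TF_j\preceq F_{j+1}+F_j$ for $j\le k$. The polynomial $Z\doteq\sum_{j=0}^k\eta^{-j}F_j$ therefore satisfies $1\preceq Z\preceq\exp(L)$ and

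$$TZ\preceq Z+\eta\big(Z-1+\eta^{-(k+1)}F_{k+1}\big)\preceq(1+\eta)Z.$$

Let $\ell=O(k)$ be the least even integer above $2L/\eta$. Multiplying the last inequality by powers of $T$ and telescoping, we obtain

$$T^\ell\preceq T^\ell Z\preceq(1+\eta)^\ell Z\preceq(1+\eta)^\ell\exp(L)\le(1+2\eta)^\ell.$$

With $y_0=1+2\eta$, the polynomial $y^\ell-y_0^\ell-\ell y_0^{\ell-1}(y-y_0)$ is non-negative on $\mathbb R$. By $\mathcal F_2$, it follows that $T\preceq y_0$.

Each term of this certificate contains at most one instance of the second hypothesis, and $O(k)$ other factors of degree $O(e)$. □

### 3.3. Exactness of the relaxation

The slack $2\eta$ in Lemma 2 is too large to identify the sources. To remove it, we apply the lemma again after magnifying the neighborhood of each source by the polynomial $q$.

**Lemma 3** (*Exact certificate*). *Let $\mathbf u$ be a linear function of $\mathbf b$. Assume that $f_\sigma\succeq-1/3$ for types (b) and (c), and $f_\sigma\succeq0$ for the other types in use, each in degree $\deg\sigma+1$. Then, in degree $d$,*

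$$Q\preceq91\,n\,U. \tag{9}$$

**Proof.** If $\rho=1$, use the identity

$$4(U-a_ir_i)=\big[(1+3a_i)U-4a_ir_i\big]+3U^2+3r_iU.$$

By (e) and (f), the right-hand side is $\succeq0$ in degree five. Summing over $i$ gives $Q\preceq nU$, which implies (9). From now on, let $\rho<1$.

*Step 1: global inequalities.* By (a), (b) and (6), Lemma 2 applies to $\mathbf u$. Hence

$$0\preceq D\preceq2U+4\eta,\qquad-2\eta\preceq U\preceq1,\qquad P\preceq3/2. \tag{10}$$

Multiply the upper bound on $D$ by $D$, and use $2UD\preceq2U^2+D^2/2$. This gives

$$D^2\preceq4U^2+8\eta D. \tag{11}$$

*Step 2: local inequalities.* Fix $i$ and $\chi$, with the notation (5). By (a), we have $0\preceq c\preceq2$, so that $q\succeq0$ and $0\preceq\omega\preceq1$.

Consider the vector $\mathbf u'\doteq(qu_l)_{l\ne i}$, whose entries have degree $m$. If $i\notin I$ and $|I|\le k$, then (a) gives

$$\sum_{l\in I}\chi_lu'_l\preceq qc=1-\omega\preceq1.$$

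Type (c) gives $\mathrm E\{(qY_i)^{2j}\}\preceq4/3$. By (6), the vector $\mathbf u'$ thus satisfies (7). Lemma 2 yields $q^2r_i\preceq2$ in degree $O(km)$. After multiplication by $c^2$, this reads $(1-\omega)^2r_i\preceq2c^2$.

On $[0,2]$, we have $c^2\omega\le c^2\exp(-mc/2)\le3/m^2\le\lambda^2$. Type (d) and $\mathcal F_2$ therefore give

$$2\omega r_i\preceq\frac{\omega(\lambda^2c+c^3)}{\lambda\rho^2}\preceq\frac{2\lambda}{\rho^2}\,c=\frac c{100}.$$

Since $r_i\preceq(1-\omega)^2r_i+2\omega r_i$, we conclude that $r_i\preceq2c^2+c/100$.

Multiply this inequality for $c=1\mp u_i$ by $(1\pm u_i)^2$ and add the two results. We get $(2+2a_i)r_i\preceq4(1-a_i)^2+(1-a_i)/50$, and hence

$$r_i\preceq2(1-a_i)^2+(1-a_i)/100. \tag{12}$$

*Step 3: combination.* For every $i$, we have $2Pr_i-Q=r_i^2+\sum_{l\ne i}a_l^2$. Thus $Q\preceq3r_i$ by (10). As $\sum_ia_i^2=1-U-D$, inequality (12) gives

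$$(1-U-D)Q\preceq3\sum_ia_i^2r_i\preceq6D^2+0.03\,D.$$

By (4), $UQ=UD-U^2P\preceq U^2+D^2/4$. Together with (10), this gives

$$(U+D)Q\preceq3UQ+4\eta Q\preceq3U^2+\tfrac34D^2+4\eta Q.$$

Adding the last two displays and using (11), we obtain

$$Q\preceq30U^2+(54\eta+0.03)D+4\eta Q\preceq30U^2+\tfrac13(D+Q).$$

Since $D\preceq Q+U$ by (4), it follows that

$$0\preceq Q\preceq U+90U^2. \tag{13}$$

*Step 4: removal of the quadratic term.* Let

$$\varphi(y)\doteq y(1-y)\big[1-(1-y)^{180}(1+90y)\big].$$

For $0\le y\le1$, the bracket is at least $1-\exp(-90y)\ge0$. For $y=-z$ with $0\le z\le1/200$, it is at most $1-(1+180z)(1-90z)\le0$. Thus $\varphi\ge0$ on $[-2\eta,1]$, and $\varphi(U)\succeq0$ by (10) and $\mathcal F_2$. By (13),

$$U-U^2=\varphi(U)+P^{181}(U+90U^2)\succeq0.$$

Inserting this in (13) gives $Q\preceq91U$, which implies (9). The total degree is $O(km)=O(\rho^{-4})$. □

The next lemma includes a tolerance $\gamma$ for later use.

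**Lemma 4** (*Moments of a near-optimal solution*). *Let $\gamma\ge0$, with $n\gamma$ below a small absolute constant. Assume $\mathcal H_1$ with $\delta\le\gamma/n$, and assume (9) for $\mathbf u=\theta\mathbf v$, where $1-4\gamma\le\theta\le1$. Let $\mathcal L$ be feasible and within $\gamma$ of the optimum of (2). Then the second and fourth moments of $\mathbf u$ under $\mathcal L$ are within $O(\sqrt{n\gamma})$ of those of the uniform law on $\mathbf e_1,\dots,\mathbf e_n$.*

**Proof.** Let $\mathbf W\doteq n\mathcal L(\mathbf u\mathbf u^T)$. Inequality (9) gives $\operatorname{tr}\mathbf W\le n$. By $\mathcal H_1$, the uniform law on the points $\mathbf v=\mathbf e_i/(1+\delta)$ is feasible. Hence

$$\log\det\mathbf W\ge2n\log\frac\theta{1+\delta}-\gamma=-O(n\gamma).$$

The eigenvalues $\mu_j$ of $\mathbf W$ thus satisfy $\sum_j(\mu_j-1-\log\mu_j)=O(n\gamma)$. It follows that $\|\mathbf W-\mathbf I\|=O(\sqrt{n\gamma})$.

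Next, $\mathcal L(P)\ge(\det\mathbf W)^{1/n}\ge1-O(\gamma)$. Hence $\mathcal L(U)=O(\gamma)$, and $\mathcal L(Q)=O(n\gamma)$ by (9). Inequality (9) also shows that $|u_i|\le1$ on $\mathcal B$, so $\mathcal F_1$ and $\mathcal F_3$ apply. For $i\ne j$, the Cauchy–Schwarz inequality gives

$$|\mathcal L(u_iu_ju_lu_{l'})|^2\le\mathcal L(a_ia_j)\,\mathcal L(a_la_{l'})=O(n\gamma).$$

Finally, (4) gives $0\le\mathcal L(u_i^2-u_i^4)\le\mathcal L(D)\le\mathcal L(Q+U)=O(n\gamma)$. □

**Proof of Theorem 1.** Take $\delta=0$ and $\mathbf u=\mathbf v$. Each multiplier takes finitely many values. Hence $f_\sigma$ is a finite convex combination of products of a constraint $1+\mathbf v^T\mathbf s(t)$ with a value of $\sigma$. Except for type (c), these values are sums of squares, so $f_\sigma\succeq0$. Type (a) gives $q\succeq0$, and the same conclusion follows for type (c).

Lemma 3 now yields (9). Every feasible $\mathcal L$ thus has $\operatorname{tr}\mathbf W\le n$ and $\det\mathbf W\le1$. The uniform law on the $\mathbf e_i$ attains this bound. Lemma 4 with $\gamma=0$ identifies the moments of all solutions. □

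## 4. Implementation

The algorithm is given in Table 1. It makes no attempt to find out which samples are nominal.

**Table 1.** Separation by the convex endpoint program.

> 1. Solve (2) to accuracy $\gamma$, and put $\mathbf R\doteq n\mathcal L(\mathbf b\mathbf b^T)$.
> 2. Draw a standard Gaussian vector $\mathbf g$. With $\mathbf z\doteq\mathbf R^{-1/2}\mathbf b$, compute $\mathbf M\doteq n\mathcal L\big((\mathbf g^T\mathbf z)^2\mathbf z\mathbf z^T\big)$.
> 3. Compute orthonormal eigenvectors $\mathbf z_1,\dots,\mathbf z_n$ of $\mathbf M$. Return the matrix $\hat{\mathbf B}$ with rows $(\mathbf R^{1/2}\mathbf z_i)^T$.
> 4. (Optional.) For each column $\hat{\mathbf a}$ of $\hat{\mathbf B}^{-1}$, maximize and minimize $\mathbf b^T\hat{\mathbf a}$ over $\mathcal B$.

**Theorem 2** (*Separation with adversarial samples*). *There are an absolute constant $C$ and a constant $C_\rho$, which depends only on $\rho$, with the following property. Let $K$ and $d$ be given by (3), let $0<\varepsilon\le1/2$, and assume $\mathcal H_1$ and $\mathcal H_2$ with*

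$$\delta\le(\varepsilon/n)^C,\qquad N_0\ge C_\rho V(n/p)^{CK}\varepsilon^{-C}. \tag{14}$$

*Then, for a suitable $\gamma=(\varepsilon/n)^{O(1)}$, the following statements hold with probability at least $1-\varepsilon$, for any $N$ and any adversary.*

1. *There is a signed permutation matrix $\boldsymbol\Pi$ such that $\|\hat{\mathbf B}\mathbf A-\boldsymbol\Pi\|\le\varepsilon$.*
2. *If $\delta=0$ and $\varepsilon\le1/(8n)$, the solutions of the $2n$ linear programs of step 4 include every row of $\mathbf A^{-1}$ exactly.*

*For data given in finite precision, the running time is polynomial in $(nN)^d$, $\log(1/\varepsilon)$ and the number of digits.*

Neither (14) nor the error bound involves the condition number of $\mathbf A$. The proof occupies the rest of this section. We take $\gamma\doteq(\varepsilon/n)^{C_1}$ with a large absolute constant $C_1$. We then take $C$ large enough, so that in particular $\delta\le\gamma/n$. Put $\tau\doteq\lambda^2\gamma$.

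### 4.1. Estimation from the nominal samples

Attach to each nominal sample its own variables $\boldsymbol\xi$ and $\boldsymbol\zeta$, and hence its own copy $\sigma_t$ of every multiplier. These variables serve only in the analysis. The average over the nominal times

$$\hat f_\sigma(\mathbf u)\doteq\frac1{N_0}\sum_t\big(1-\gamma+\mathbf u^T\tilde{\mathbf s}^\circ(t)\big)\sigma_t(\mathbf u)$$

has expectation $f_\sigma-\gamma\mathrm E\{\sigma\}$.

Up to factors that depend only on $\rho$, there are $n^{O(K)}$ multipliers, each average involves $n^{O(K)}$ monomials, and each coefficient of a summand has second moment at most $V(n/p)^{O(K)}$. By (14) and Markov's inequality, with probability at least $1-\varepsilon/2$,

$$\big\|\hat f_\sigma-f_\sigma+\gamma\mathrm E\{\sigma\}\big\|_1\le\tau\quad\text{for all }\sigma. \tag{15}$$

Here the norm is the sum of the absolute values of the coefficients. This event does not depend on the adversary, and we assume it from now on.

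We first bound $\mathcal B$. Suppose that a real vector $\mathbf u$ satisfies

$$1-\gamma+\mathbf u^T\tilde{\mathbf s}^\circ(t)\ge0\quad\text{at all nominal times}. \tag{16}$$

Type (a) with $|I|=1$ and (15) give $\|\mathbf u\|_\infty\le1-\gamma+\tau\max\{1,\|\mathbf u\|_\infty\}$. Since $\tau\le\gamma$, this forces $\|\mathbf u\|_\infty\le1$.

For $\mathbf b\in\mathcal B$, hypothesis $\mathcal H_2$ shows that $(1-\gamma)(1-\delta)\mathbf v/(1+\delta\|\mathbf v\|_1)$ satisfies (16). Hence $(1-\gamma)(1-\delta)\|\mathbf v\|_\infty\le1+n\delta\|\mathbf v\|_\infty$, which gives $\|\mathbf v\|_\infty\le2$. We can therefore fix

$$\mathbf u\doteq\theta\mathbf v,\qquad\theta\doteq\frac{(1-\gamma)(1-\delta)}{1+2n\delta}\ge1-4\gamma.$$

With this choice, (16) and $1\pm u_i\ge0$ hold on all of $\mathcal B$. By $\mathcal F_1$, they have certificates of degree one.

Consequently, $\hat f_\sigma\succeq0$ whenever all values of $\sigma$ are $\succeq0$. In that case, (15) and $\mathcal F_3$ give

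$$f_\sigma\succeq\gamma\,\mathrm E\{\sigma\}-\tau=\gamma\big(\mathrm E\{\sigma\}-\lambda^2\big).$$

For types (a), (d) and (e), the expectation $\mathrm E\{\sigma\}$ equals $1$, $\lambda^2+c^2+2\rho^2r_i$ and $1+P$, respectively. For type (f), it is $(1+a_i)^2$ plus a variance, which is a sum of squares. Thus $f_\sigma\succeq0$ for these four types. In particular $q\succeq0$, so $f_\sigma\succeq-\tau\ge-1/3$ for types (b) and (c). Lemma 3 now gives (9) for $\mathbf u=\theta\mathbf v$.

### 4.2. Optimization and extraction

The feasible set of (2) is bounded, by $\mathcal F_3$. It also has an explicit interior point, namely the expectation under the uniform law on a small cube around $\mathbf b=\mathbf 0$. For rational data, the corresponding outer and inner radii have polynomially many digits. The ellipsoid method [12] therefore returns a feasible $\mathcal L$ within $\gamma$ of the optimum in the stated time, and Lemma 4 applies to it.

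The vectors $\mathbf z$ and $\mathbf W^{-1/2}\mathbf u$ differ by an orthogonal transformation. As the law of $\mathbf g$ is rotation invariant, we may assume that they are equal. Lemma 4 gives

$$\|\mathbf M-\operatorname{diag}(g_1^2,\dots,g_n^2)\|\le n^{O(1)}\sqrt\gamma\,\|\mathbf g\|^2.$$

With probability at least $1-\varepsilon/2$, we have $\|\mathbf g\|^2\le4n/\varepsilon$ and $|g_i\pm g_j|\ge\varepsilon/(4n^2)$ for all $i\ne j$. The numbers $g_i^2$ are then separated by at least $\varepsilon^2/(16n^4)$.

A symmetric perturbation of norm $\Delta$ moves a unit eigenvector, up to its sign, by $O(\Delta/\text{gap})$ [7]. After reordering, each $\mathbf z_i$ is thus within $(n/\varepsilon)^{O(1)}\sqrt\gamma$ of $\pm\mathbf e_i$. The rows of $\hat{\mathbf B}\mathbf A$ are the vectors $\theta^{-1}\mathbf W^{1/2}\mathbf z_i$. Statement 1 follows if $C_1$ is large enough.

### 4.3. Exact recovery

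Let $\delta=0$, so that $\mathbf b_i\in\mathcal B$. The weight $w_{i,+1}$ vanishes outside the event $\{\xi_i=-1\}$. On this event $s_i=-1$, because $s_i\ge-1$ and $\mathrm E\{s_i\mid\xi_i\}=\xi_i$.

Average the nominal constraints $1+\mathbf v^T\mathbf s(t)\ge0$ with the weights $w_{i,+1}w_{j\chi}$, where $j\ne i$. By (15), the mean weight $\hat w$ satisfies $|\hat w-1|\le\tau$, and

$$\hat w\,(1-v_i)\ge\chi v_j-\tau\max_{l\ne i}|v_l|.$$

Choosing the best $j$ and $\chi$ shows that $\|\mathbf v-\mathbf e_i\|_\infty\le2(1-v_i)$ on $\mathcal B$.

By statement 1, one of the linear programs maximizes $\mathbf v^T(\mathbf e_i+\mathbf e')$ for some $\mathbf e'$ with $\|\mathbf e'\|_1\le2\varepsilon\sqrt n\le1/4$. On $\mathcal B$, we have

$$(\mathbf v-\mathbf e_i)^T(\mathbf e_i+\mathbf e')\le-\tfrac14\|\mathbf v-\mathbf e_i\|_\infty.$$

The unique maximizer is therefore $\mathbf v=\mathbf e_i$. This proves statement 2 and completes the proof of Theorem 2. □

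## 5. Applications and limits

### 5.1. The MLSP 2006 sources

The competition used uniform sources and sparse non-negative sources, the latter being zero with probability $1/2$ [17]. After normalization, any independent collection of such sources is regular with $\rho=1/2$, $p=\delta/2$ and $V=3$. Theorem 2 thus applies with $N_0=(n/\varepsilon)^{O(1)}$. For sparse sources, more is true.

**Corollary 1** (*Sparse non-negative sources*). *Let the nominal sources be $\alpha_i\beta_i$. Assume that the $\beta_i\in\{0,1\}$ are 4-wise independent, with $p\le\mathrm E\{\beta_i\}\le1/2$. Assume that $\boldsymbol\alpha$ is a non-negative vector, independent of $\boldsymbol\beta$, with positive means and finite variances. Let all other source samples be non-negative, and center the data at the nominal mean. Then Theorem 2 applies with $d=5$, $K=4$ and $\delta=0$.*

**Proof.** Take $s_i=\alpha_i\beta_i/\mathrm E\{\alpha_i\beta_i\}-1$ and $\xi_i=\beta_i/\mathrm E\{\beta_i\}-1$. Conditions $\mathcal R_1$ and $\mathcal R_3$ are immediate. The value $-1$ is a median of $\xi_i$, and $\mathrm E|\xi_i+1|=1$. Hence $\rho=1$. □

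The amplitudes $\alpha_i$ may depend on each other in any way, even in the nominal samples.

### 5.2. Unknown nominal mean

There are two natural situations in which the nominal mean need not be given. In both statements, the parameters satisfy (3) and (14).

**Corollary 2** (*Double-bounded sources*). *Let $\mathbf x(t)=\mathbf A\mathbf s(t)+\mathbf x_0$, with unknown $\mathbf x_0$ and all $\mathbf s(t)\in[0,1]^n$. Assume that $2N_0$ samples are independent draws from a $K$-wise independent law. Assume that each marginal of this law has variance at least $\rho/2$, and gives mass at least $\sqrt p$ to each of $[0,\delta/2]$ and $[1-\delta/2,1]$. Then Theorem 2 holds, with $V=1$, for the algorithm applied to all differences $\mathbf x(t)-\mathbf x(t')$.*

**Proof.** The source differences lie in $[-1,1]^n$, which gives $\mathcal H_1$. Pairing the nominal samples gives $N_0$ independent copies of a symmetric, $K$-wise independent vector $\mathbf s-\mathbf s'$ that satisfies $\mathcal R_3$. Its medians are zero, and $\mathrm E|s_i-s_i'|\ge\mathrm E\{(s_i-s_i')^2\}\ge\rho$. □

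In particular, the edge vectors of a parallelepiped can be learned in polynomial time from polynomially many uniform points, hidden among any number of other points of the same parallelepiped.

**Corollary 3** (*Dependent sources*). *Let the source samples be independent draws from $\alpha\Pi_0+(1-\alpha)\Pi_1$, with $0<\alpha\le1$, and let the observations have an unknown offset. Assume that $\Pi_0$ is a regular law as in $\mathcal H_2$, with $\delta>0$, and that $\Pi_1$ is any law with the same marginals. If $N\ge\max\{2N_0/\alpha,\ nV/(\varepsilon\delta^2)\}$, then statement 1 of Theorem 2 holds with probability at least $1-3\varepsilon$ after subtraction of the sample mean.*

**Proof.** By Chebyshev's inequality, each of the following events has probability at least $1-\varepsilon$: at least $N_0$ samples come from $\Pi_0$, and all $n$ sample means of the sources are within $\delta$ of zero. Together they give $\mathcal H_1$ and $\mathcal H_2$. □

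The sources may be bounded on a single side here, and $\alpha$ may be any inverse polynomial in $n$.

### 5.3. Necessity of the assumptions

For single-bounded sources, some information about the mean is indispensable. Let $\mathbf s(t)$ and $\mathbf s'(t)$ be two nominal samples, and let $\mathbf T$ be any invertible matrix with $\mathbf T\mathbf 1=\mathbf 1$. Consider the data formed by all $\mathbf s(t)$ and all $\Lambda\mathbf 1-\mathbf T\mathbf s'(t)$. For large $\Lambda$, every coordinate is at least $-1$. The same is true in the coordinates $\Lambda\mathbf 1-\mathbf T^{-1}\mathbf x$, in which the second group is the nominal one. With an unknown offset, both $\mathbf I$ and $-\mathbf T$ are thus valid mixing matrices.

The order of independence in (3) cannot be improved either, apart from a constant factor.

**Lemma 5** (*Order of independence*). *Let either $\rho=1$ and $K=3$, or $1\le K\le1/(60\rho^2)$. Then some finite data set satisfies the source hypotheses of Theorem 1, with this $K$, for two mixing matrices that do not differ by a scaling and a permutation.*

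**Proof.** Let $n$ be a power of two, and let $\mathbf H$ be the symmetric orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$.

In the first case, take $n=4$ and the data $\pm\mathbf e_1,\dots,\pm\mathbf e_4$. For every diagonal sign matrix $\mathbf S$, the demixing matrix $2\mathbf H\mathbf S$ maps the uniform law on the data to 3-wise independent unbiased signs. The choices $\mathbf S=\mathbf I$ and $\mathbf S=\operatorname{diag}(-1,1,1,1)$ are not equivalent.

In the second case, choose $4K^2\le n<8K^2$. Let $G$ be the set of sign vectors $\boldsymbol\zeta$ with $\|\mathbf H\boldsymbol\zeta\|_\infty\le1/(2\rho)$. By Hoeffding's inequality, its complement has uniform measure at most $2n\exp(-1/(8\rho^2))<9^{-K}/4$.

We claim that $G$ supports $K$-wise independent unbiased signs, following an argument of [2]. Otherwise, convex separation gives a zero-mean polynomial $f$ of degree at most $K$ that is positive on $G$. Bonami's inequality $\|f\|_4\le3^{K/2}\|f\|_2$ [21] and Hölder's inequality give $\|f\|_1\ge3^{-K}\|f\|_2$. Since $\|f\|_1/2\le\|f\|_2\Pr\{f<0\}^{1/2}$, we get $\Pr\{f<0\}\ge9^{-K}/4$. This is a contradiction.

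Let $\boldsymbol\zeta$ have such a law on $G$. Independently, draw a set $S$ of at most $K$ indices with probability

$$\sum_{J\supseteq S,\ |J|\le K}(-1)^{|J\setminus S|}(2n)^{-|J|}.$$

These numbers are non-negative, as the first term dominates the others. By inclusion–exclusion, $\Pr\{S\supseteq J\}=(2n)^{-|J|}$ for $|J|\le K$. The events $\{i\in S\}$ are thus $K$-wise independent.

Put $s_i=\zeta_i$ for $i\in S$, and $s_i=\rho\zeta_i$ otherwise. This vector is $(K,\rho,1/(4n),0)$-regular, and $\|\mathbf H\mathbf s\|_\infty\le1/2+K/\sqrt n\le1$. The data set formed by all values of $\mathbf s$ and $\mathbf H\mathbf s$ therefore admits both $\mathbf I$ and $\mathbf H$ as mixing matrices. □

## 6. Conclusion

Endpoint criteria are not harmed by additional samples that respect the source bounds. This paper shows that a polynomial-time algorithm can keep this property. For regular sources with a fixed spread $\rho$, one convex program replaces whitening, deflation and local search. The nominal samples may form an arbitrarily small fraction of the data, provided their mean is known or one of the situations of Section 5.2 applies. The required order of independence grows like $\rho^{-2}$, which is optimal, and it is exactly four when $\rho=1$.

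The result is theoretical. Except for $\rho=1$, the degree given by the proof is far too large for numerical use, and we do not know whether $O(\rho^{-4})$ is its true order. The tolerated noise is only inverse polynomial in $n$. Reducing the number of nominal samples and handling stronger noise remain open problems.
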